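\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\w}{\mathrm{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
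{\Large\bf Hard Walls and the Non-singular Self-adjoint Solutions\\[4pt] of the $(p,q)$ String Equations}

\vspace{14pt}
Claude. Autonomous unpublished manuscript

\vspace{20pt}
{\bf Abstract}
\end{center}

\noindent
The distribution of an extreme eigenvalue of a random matrix is computed by a matrix model with a hard wall, whose double scaling limit is governed by a string equation. We determine all formally self-adjoint solutions of this equation which have no singularities on the real line. The result covers the $(p,q)$ equation for all coprime $p\ge2$, $q\ge1$ and all real couplings, with or without the wall, and assumes no boundary conditions. A solution is non-singular precisely when its Stokes data split into two blocks and satisfy explicit matrix inequalities, and all such data occur. For the one-matrix, or type 0A, equation this gives a complete list. Without a wall, and for $2\le p<q$, there is exactly one non-singular self-adjoint solution if and only if $(p,q)$ is $(2,4k+1)$ or $(3,5)$. In every other case there is none or a continuum, and for $(3,4)$ the solutions are parametrised by $\C\times[0,\infty)$. For even $p$, each non-singular solution without a wall lies on a half-line of non-singular solutions with one. The end point of this half-line is its only member with no spectrum behind the wall.

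\tableofcontents

\section{Introduction}

The probability that a random Hermitian matrix has no eigenvalue beyond a point $z$ is a ratio of two partition functions, one of which has a hard wall at $z$. Nadal and Majumdar \cite{NM} used orthogonal polynomials for the cut-off weight to recover the Tracy-Widom law from this ratio. Akemann and Atkin \cite{AA} extended the method to its multi-critical analogues \cite{CIK}. The central object in this approach is a string equation of the form $[Q-z,H]\propto Q-z$, where $Q$ represents multiplication by an eigenvalue and $H$ generates dilations about the wall.

Atkin and Zohren \cite{AZ} obtained the large deviations of the extreme eigenvalue from trans-series solutions of this equation. They pointed out that the equation leaves the instanton constants undetermined, and fixed them by returning to the matrix integral. They also suggested that type 0A string theory is the bosonic theory supplemented by instantons which tunnel to the wall, and they proposed the two-matrix model as the next case to study. This leads one to ask how much the string equation knows by itself. After double scaling it is a system of ordinary differential equations in a real variable $x$, and a singularity at real $x$ signals a vanishing partition function. Which solutions have no such singularity, and when does this requirement fix all the constants?

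We study these questions for the whole family of $(p,q)$ models, in which $Q$ is a differential operator of order $p$. The case $p=2$ belongs to the one-matrix model and $p>2$ to the two-matrix model. Without a wall the equation is that of Douglas \cite{Douglas}. With a wall it was introduced by Dalley, Johnson and Morris \cite{DJM} for $p=2$, where it also describes type 0A strings \cite{KMS}, and by Johnson, Morris and Spence \cite{JMS} for general $p$.

Most of what is known concerns $p=2$. For $q=1$ the equation is equivalent to Painlev\'e II, whose real solutions are well understood \cite{HM,FIKN,IKO}. For the $(2,5)$ Douglas equation a non-singular solution was proposed in \cite{BMP}, and Moore \cite{Moore} related such solutions to Stokes data. Dubrovin \cite{Dub} conjectured its existence and uniqueness for all real couplings. Uniqueness at zero coupling is attributed in \cite{GKK} to Kapaev \cite{Kap}. Existence was proved by Claeys and Vanlessen \cite{CV}, and for all $(2,4k+1)$ models by Claeys \cite{Claeys}. With a wall, Claeys, Its and Krasovsky \cite{CIK} constructed the solution behind the higher order Tracy-Widom laws. Both they and \cite{DJM} expected uniqueness once boundary conditions are imposed at $x=\pm\infty$. For $p=3$, the isomonodromic structure of the $(3,4)$ equation is worked out in \cite{Hayford}. We know of no earlier description of all non-singular solutions for general $(p,q)$.

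We give such a description for coprime $p,q$, real couplings and formally self-adjoint $Q$. For $p=2$ the last assumption just says that the solution is real. Our results are the following.
\begin{itemize}
\item[(a)] Non-singular solutions are in bijection with the Stokes data which satisfy three explicit conditions (Theorem \ref{thm:main}). Nothing is assumed about the behaviour at large $x$.
\item[(b)] For $p=2$ these data can be listed completely, and the list depends only on $q$ modulo $4$ (Theorem \ref{thm:two}).
\item[(c)] Without a wall and for $2\le p<q$, there is exactly one non-singular solution if and only if $(p,q)$ is $(2,4k+1)$ or $(3,5)$ (Theorem \ref{thm:unique}). The case $(2,5)$ is Dubrovin's statement. Its analogue therefore fails for every pair $3\le p<q$ except one.
\item[(d)] For even $p$, a wall of adjustable strength can be inserted into any non-singular solution without one. The impenetrable wall lies exactly on the boundary of the non-singular range (Theorem \ref{thm:wall}).
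\end{itemize}
These are statements about the string equations. We do not prove convergence of matrix integrals, nor do we compute expansions at large $x$.

The construction of solutions from positive data follows the vanishing lemma method of Zhou \cite{Zhou}, as used in \cite{CV,IKO,Claeys}. The main new step is the converse. A rescaling argument, modelled on those for elliptic equations \cite{PQS}, shows that a non-singular solution grows at most like a definite power of $x$. This forces the Weyl subspaces of $Q$ to be parallel for the isomonodromic connection, and their positivity then constrains the Stokes data.

In Section \ref{sec:data} we set up the equations and their Stokes data and state the classification. Sections \ref{sec:nec} and \ref{sec:suf} prove its two directions. Section \ref{sec:app} derives (b)--(d), and we conclude in Section \ref{sec:concl}. Appendix \ref{app} puts the string equation into normal form.

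\section{String Equations and Their Stokes Data}\label{sec:data}

\subsection{String Equations With and Without a Wall}

Fix coprime integers $p\ge2$ and $q\ge1$, and put $n=p+q$ and $D=-i\partial_x$. Fix real couplings $t_2,\dots,t_n$, with $t_n>0$ and $t_j=0$ whenever $p$ divides $j$. Let
\begin{equation}
Q=D^p+\sum_{j=2}^p u_j(x)D^{p-j},\qquad
H=xD+\frac i2(p-1)+\sum_{j=2}^n jt_j\,(Q^{j/p})_+ ,
\end{equation}
where $+$ denotes the differential part of a pseudo-differential operator \cite{Dickey}. The string equation with a wall at the origin is
\begin{equation}\label{SE}
i[Q,H]=pQ .
\end{equation}
These normalisations lose nothing. A wall at $z$ is obtained by renaming $Q-z$ as $Q$, and a coupling $t_1$ is a shift of $x$. Terms with $p\mid j$ commute with $Q$. The signs of all couplings are reversed by combining $x\to-x$ with complex conjugation.

By a \emph{solution} we always mean a formally self-adjoint $Q$ with smooth coefficients on a real interval which satisfies \eqref{SE}. It is \emph{non-singular} if it extends to a solution on $\R$. We give $u_j^{(l)}$ the weight $j+l$. By Appendix \ref{app}, the derivatives of weight $n+p$ are polynomials in $x$ and in those of lower weight. In particular, solutions are real analytic.

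We say that a solution has \emph{no wall} if $H=pPQ$ for a differential operator $P$. Then $i[Q,P]=1$, and the condition is the integrated form of the Douglas equation. Every self-adjoint pair $Q,P$ of orders $p,q$ with $i[Q,P]=1$ arises in this way. Indeed $[Q,pPQ-xD]$ has order at most $p-2$, so $pPQ-xD$ is a constant combination of the $(Q^{j/p})_+$ \cite{Dickey}, with real coefficients for $j\ge1$. After the normalisations above, $pPQ=H+c$ for a constant $c$. It vanishes because $PQ$ annihilates $\ker Q$, while $H$ is traceless on $\ker Q$, as we shall see shortly.

\subsection{The Linear Problem and the Flux}

The \emph{jet} of a function $f$ is the column $\mathbf f=(D^jf)_{0\le j<p}$. Let $\cC(x,\lambda)$ and $\cA(x,\lambda)$ be the matrices which map the jet of a solution of $Q\psi=\lambda\psi$ to the jets of $D\psi$ and $H\psi$. Both are polynomial in $\lambda$, to which we give weight $p$. By \eqref{SE}, the operator $p\lambda\partial_\lambda-iH$ maps families of eigenfunctions to families of eigenfunctions. Hence the system
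\begin{equation}\label{Lax}
D\Psi=\cC\Psi,\qquad p\lambda\,\partial_\lambda\Psi=i\cA\Psi
\end{equation}
is compatible, that is,
\begin{equation}\label{ZC}
\partial_x\cA=i[\cC,\cA]+p\lambda\,\partial_\lambda\cC .
\end{equation}
The only non-zero entry of $\partial_\lambda\cC$ is a $1$ in position $(p-1,0)$. We call the eigenvalues of $i\cA(x,0)/p$ the \emph{exponents at the wall}. There is no wall exactly when $\cA(x,0)=0$.

Self-adjointness gives the Lagrange identity
\begin{equation}\label{Lagrange}
\partial_x[f,g]=i\big(\bar g\,Qf-f\,\overline{Qg}\big),\qquad [f,g]=\mathbf g^*\Omega(x)\,\mathbf f .
\end{equation}
We call $[\,\cdot,\cdot\,]$ the \emph{flux}, and use the same symbol for the form on jets. The matrix $\Omega$ is Hermitian, and $\Omega_{jl}$ is a differential polynomial of weight $p-1-j-l$. For $j+l\ge p-1$ it agrees with $\eta_{jl}=\delta_{j+l,p-1}$. Thus $\Omega$ has $\lceil p/2\rceil$ positive and $\lfloor p/2\rfloor$ negative eigenvalues.

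Put $\theta(k)=xk+\sum_j t_jk^j$. The equation $Q\hat\psi=k^p\hat\psi$ has a formal solution
\begin{equation}\label{formal}
\hat\psi(k)=p^{-1/2}k^{-(p-1)/2}e^{i\theta(k)}\big(1+w_1(x)k^{-1}+w_2(x)k^{-2}+\cdots\big),
\end{equation}
unique up to a factor $1+O(1/k)$ independent of $x$. It satisfies $(Q^{j/p})_+\hat\psi=(k^j+O(1/k))\hat\psi$. Therefore the formal eigenfunction $(k\partial_k-iH)\hat\psi$ is $\hat\psi$ times an $x$-independent series of order $O(1/k)$. There is a unique choice of the free factor which removes this series, and we make that choice.

We label the roots of $k^p=\lambda$ by the integers $-p/2\le a<p/2$, setting
\[
k_a=|\lambda|^{1/p}e^{i(\arg\lambda+2\pi a)/p},\qquad I_+=\{a\ge0\},\qquad I_-=\{a<0\}.
\]
For $0<\arg\lambda<\pi$ we have $\pm\im k_a>0$ on $I_\pm$. Let $\Sigma$ be the diagonal matrix equal to $\pm1$ on $I_\pm$. Define
\[
E=\cF e^{i\Theta},\qquad \cF_{ja}=p^{-1/2}k_a^{\,j-(p-1)/2},\qquad \Theta=\diag\theta(k_a).
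\]
The jets of the $\hat\psi(k_a)$ form a formal solution $\hat\Psi=\hat XE$ of \eqref{Lax}. Here $\hat X$ is a series in $1/\lambda$ whose constant term is lower unitriangular. Since $\det E$ is constant, the polynomial $\tr\cA$ is $O(1/\lambda)$ and so vanishes.

On the rays $\arg\lambda=\varphi$ with $\varphi\in\{0,\pi\}$ define $\bar a$ by $k_{\bar a}=\bar k_a$. Summing a geometric series gives $E^*\eta E=J_\varphi$ on these rays. Here $(J_\varphi)_{ab}=\delta_{\bar ab}$, except that $(J_0)_{aa}=-1$ for $a=-p/2$. We write $C^{-*}$ for $(C^*)^{-1}$.

\begin{lemma}\label{lem:flux}
We have $\Omega\cA(\lambda)=\cA(\bar\lambda)^*\Omega$ and $\hat X(\bar\lambda)^*\Omega\hat X(\lambda)=\eta$. In particular $\Psi(\bar\lambda)^*\Omega\Psi(\lambda)$ is constant for every solution of \eqref{Lax}.
\end{lemma}

\begin{proof}
The flux $[\hat\psi(k_a),\hat\psi(\bar k_b)]$ is independent of $x$. It is also a formal series times $e^{i\theta(k_a)-i\theta(k_b)}$, so it vanishes for $a\ne b$. Hence $\hat\Psi(\bar\lambda)^*\Omega\hat\Psi(\lambda)=J_0\diag c(k_a)$ with $c=1+O(1/k)$. Differentiating in $\lambda$ shows that the polynomial matrix $i(\cA(\lambda)-\Omega^{-1}\cA(\bar\lambda)^*\Omega)$ is formally conjugate to $\diag\big(k_ac'(k_a)/c(k_a)\big)$. The traces of its powers are polynomials in $\lambda$ of order $O(1/k)$, so they vanish. Thus $c=1$ and the matrix is zero.
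\end{proof}

\subsection{Stokes Data}

The growth of $e^{i\theta(k_a)}$ in the direction $\arg\lambda=\varphi$ is governed by
\[
\gamma_a(\varphi)=-\sin\frac{n(\varphi+2\pi a)}p .
\]
Since $n$ and $p$ are coprime, $\gamma_a-\gamma_b$ is a non-zero sinusoid for $a\neq b$. Its zeros are $2\delta$ apart, where $\delta=\pi p/(2n)<\pi/2$. Let $\cU(\varphi)$ be the group of matrices with unit diagonal whose other entries $(a,b)$ vanish unless $\gamma_a(\varphi)<\gamma_b(\varphi)$. For $U\in\cU(\varphi)$ the matrix $EUE^{-1}-1$ is exponentially small near the direction $\varphi$. Fix $\epsilon\in(0,\delta)$ such that no $\gamma_a-\gamma_b$ vanishes on $(0,\epsilon]$ or $[\pi-\epsilon,\pi)$, and set
\[
\cU_0=\cU(\epsilon),\qquad \cU_\pi=\cU(\pi-\epsilon),\qquad
\cG_\varphi=\{U^*J_\varphi U:\ U\in\cU_\varphi\}\quad(\varphi=0,\pi).
\]

A direction $d$ is \emph{singular} for $(a,b)$ if $\gamma_a-\gamma_b$ has a minimum at $d$. A \emph{Stokes factor} at $d$ is a matrix with unit diagonal whose other entries vanish, except for arbitrary complex \emph{multipliers} at the pairs for which $d$ is singular. Let $d_1<\dots<d_h$ be the singular directions in $(\delta,\pi-\delta)$, and put $d_0=\delta$ and $d_{h+1}=\pi-\delta$.

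\begin{definition}\label{def:data}
A set of \emph{Stokes data} consists of Stokes factors $S_1,\dots,S_h$ at $d_1,\dots,d_h$, matrices $G_0\in\cG_0$ and $G_\pi\in\cG_\pi$, and a wall germ. To define the last, put
\begin{equation}\label{T}
S=S_1\cdots S_h,\qquad T=G_0^{-1}S^{-*}G_\pi S^{-1}.
\end{equation}
A \emph{wall germ} is an invertible multivalued holomorphic matrix $\Psi_\w$ on a punctured neighbourhood of $0$ with three properties. It satisfies $\Psi_\w(e^{2\pi i}\lambda)=\Psi_\w(\lambda)T$. The matrix $\lambda\Psi_\w'\Psi_\w^{-1}$ is holomorphic at $0$. Finally
\[
\Omega_\w(\lambda)=\Psi_\w(\bar\lambda)^{-*}G_0\Psi_\w(\lambda)^{-1}\qquad(\arg\bar\lambda=-\arg\lambda)
\]
is holomorphic and invertible at $0$. Two germs are identified if they differ by a holomorphic invertible left factor.
\end{definition}

The matrix $\Omega_\w$ is automatically single valued, because $G_0T$ is Hermitian.

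We attach such data to a solution using the classical theorem on irregular singularities \cite{BJL,FIKN}. It gives, for $0\le j\le h$, a unique solution $\Psi_j$ of the $\lambda$-equation with expansion $\hat\Psi$ in the sector
\begin{equation}\label{sector}
d_j-\delta<\arg\lambda<d_{j+1}+\delta ,
\end{equation}
locally uniformly in $x$, and $\Psi_j=\Psi_{j-1}S_j$ with a Stokes factor $S_j$. By uniqueness, $\Psi_j$ also solves the $x$-equation. We put
\[
G_0=\Psi_0^*\Omega\Psi_0\quad(\arg\lambda=0),\qquad G_\pi=\Psi_h^*\Omega\Psi_h\quad(\arg\lambda=\pi),\qquad \Psi_\w=\Psi_0 .
\]

\begin{lemma}\label{lem:direct}
These are Stokes data and do not depend on $x$. Two solutions on the same interval with the same data coincide.
\end{lemma}

\begin{proof}
Take a solution $\Phi$ with expansion $\hat\Psi$ in $|\arg\lambda|<\epsilon$. By Lemma \ref{lem:flux}, $\Omega^{-1}\Phi(\bar\lambda)^{-*}J_0$ is a solution with the same expansion. So $\Phi^*\Omega\Phi=J_0Z$ on the positive axis, where $Z\in\cU(\varphi)$ for all $|\varphi|<\epsilon$ and $Z^*J_0=J_0Z$. The unipotent square root of $Z$ has the same two properties. Hence $\Phi Z^{-1/2}$ has expansion $\hat\Psi$ and flux matrix $J_0$. It differs from $\Psi_0$ by an element of $\cU_0$, so $G_0\in\cG_0$. The argument for $G_\pi$ is the same.

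Continuing the identity $\Psi_0(\bar\lambda)^*\Omega\Psi_0(\lambda)=G_0$ to $\arg\lambda=\pi$ shows that $\Psi_0$ has monodromy $T$. It is a wall germ with $\Omega_\w=\Omega$. Its class is independent of $x$, since the transfer matrix of the $x$-equation is entire in $\lambda$.

If two solutions have the same data, then $R=\Psi_0\tilde\Psi_0^{-1}$ is entire of finite order in $\lambda$. In closed subsectors of the upper half plane it tends to a lower unitriangular matrix. It is bounded in their mirror images, since $R(\bar\lambda)^*\Omega R(\lambda)=\tilde\Omega$. By the Phragm\'en--Lindel\"of principle $R$ is independent of $\lambda$. So $\Psi_0$ and $\tilde\Psi_0$ have the same first row, and $Q=\tilde Q$.
\end{proof}

We shall need the entries of the matrices in $\cG_\varphi$. Fix $\varphi\in\{0,\pi\}$ and write $\gamma_a=\gamma_a(\varphi)$, so that $\gamma_{\bar a}=-\gamma_a$. Call $a$ \emph{decaying}, \emph{neutral} or \emph{growing} according to the sign of $\gamma_a$. Call $a\ne b$ \emph{tied} if $\gamma_a=\gamma_b$. By coprimality, $a$ is neutral exactly when $k_a$ is real, and $a,b$ are tied exactly when $p$ is even and $k_b=-\bar k_a$. Tied indices lie in the same set $I_\pm$, except for the neutral pair $\{0,-p/2\}$ at $\varphi=0$.

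\begin{lemma}\label{lem:gram}
A Hermitian matrix $G$ lies in $\cG_\varphi$ if and only if its entries with $\gamma_a+\gamma_b\le0$ agree with those of $V^*J_\varphi V$, for some $V\in\cU_\varphi$ whose off-diagonal entries connect only tied indices. In particular $(G_0)_{00}=1$.
\end{lemma}

\begin{proof}
If $G=U^*J_\varphi U$, obtain $V$ from $U$ by deleting the entries with $\gamma_a<\gamma_b$. Conversely, the condition says that $G=V^*(J_\varphi+\Delta)V$, with $\Delta$ Hermitian and supported on $\gamma_a+\gamma_b>0$. Then $Z=1+J_\varphi\Delta$ lies in $\cU_\varphi$, and $J_\varphi+\Delta=(Z^{1/2})^*J_\varphi Z^{1/2}$. The last claim is immediate for odd $p$. For even $p$ we have $\gamma_0(\epsilon)<\gamma_{-p/2}(\epsilon)$, so the block of $G_0$ on the indices $0,-p/2$ is
\begin{equation}\label{rblock}
\begin{pmatrix}1&r\\ \bar r&|r|^2-1\end{pmatrix},\qquad r\in\C .
\end{equation}
\end{proof}

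\subsection{The Classification}

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $q\ge1$ be coprime, with real couplings as above. A self-adjoint solution of \eqref{SE} is non-singular if and only if its Stokes data satisfy the following conditions.
\begin{itemize}
\item[\rm(P1)] Each of $S_1,\dots,S_h$ commutes with $\Sigma$.
\item[\rm(P2)] $\Sigma G_\varphi+G_\varphi\Sigma\ge0$ for $\varphi=0,\pi$.
\item[\rm(P3)] The limit $\lim_{y\downarrow0}\,y\,(\Omega_\w\Psi_\w\Sigma\Psi_\w^{-1})(iy)$ exists and is positive semi-definite.
\end{itemize}
Every set of Stokes data satisfying {\rm(P1)--(P3)} belongs to exactly one non-singular solution.
\end{theorem}

Condition (P2) says that $G_\varphi$ is non-negative on $I_+$ and non-positive on $I_-$. None of the conditions involves the couplings. In the most important cases the wall germ can be eliminated.

\begin{corollary}\label{cor:strip}
The non-singular solutions whose exponents at the wall have real parts in $(-\frac12,\frac12)$ are in bijection with the tuples $(S_1,\dots,S_h,G_0,G_\pi)$ which satisfy {\rm(P1)} and {\rm(P2)} and for which $T$ has no negative eigenvalue. The solutions without a wall are those with
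\begin{equation}\label{nowall}
S^*G_0S=G_\pi .
\end{equation}
\end{corollary}

\begin{proof}
Such exponents are non-resonant, so the germ is $\lambda^\Lambda$, where $2\pi i\Lambda$ is the principal logarithm of $T$. Conversely, if this logarithm exists, then $\Lambda^*G_0+G_0\Lambda=0$. So $\lambda^\Lambda$ is a wall germ with $\Omega_\w=G_0$, and (P3) holds with limit zero. There is no wall exactly when $\Lambda=0$.
\end{proof}

\section{From Non-singular Solutions to Positive Stokes Data}\label{sec:nec}

\subsection{Decaying Eigenfunctions}

\begin{lemma}\label{lem:weyl}
Let $Q$ be formally self-adjoint on $\R$. Suppose that $|u_j^{(l)}|\le\mu^{j+l}$ for $j+l\le p$, where $\mu(x)=C(1+|x|)^{1/(n-1)}$ and $C\geq1$. For $\im\lambda>0$ let $W_\pm(\lambda)$ be the space of solutions of $Q\psi=\lambda\psi$ whose jets decay faster than any power as $x\to\pm\infty$. Then
\[
\ker(Q-\lambda)=W_+\oplus W_-,
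\]
and at every $x$ the flux is positive definite on $W_+$ and negative definite on $W_-$. Both spaces depend holomorphically on $\lambda$, and the decay is locally uniform in $\lambda$. No solution outside $W_\pm$ is square integrable at $\pm\infty$.
\end{lemma}

\begin{proof}
Keep $\lambda$ in a compact subset of the upper half plane. The function $F=[\psi,\psi]$ satisfies $F'=-2\im\lambda\,|\psi|^2$. When the interval $[x,x+1/\mu(x)]$ is rescaled to unit length, the equation has bounded coefficients. Its Cauchy data are then bounded by the $L^2$ norm, which gives
\begin{equation}\label{local}
\mu^{1-p}|F(x)|\le C_1\sum_{j<p}\mu^{-2j}|\psi^{(j)}(x)|^2\le C_2\,\mu\int_x^{x+1/\mu}|\psi|^2 .
\end{equation}
It follows that
\[
F(x+1/\mu)\le F(x)-c\,\mu^{-p}|F(x)| .
\]
We iterate this, noting that $\int_0^x\mu^{1-p}$ grows like $x^{q/(n-1)}$. If $F$ is ever negative, then $F\to-\infty$ and $\psi$ is not square integrable at $+\infty$. Otherwise $F(x)\le C_3F(0)\exp(-c'x^{q/(n-1)})$, and by \eqref{local} the jet of $\psi$ decays rapidly. Hence $W_+$ is exactly the set of solutions with $F\ge0$ everywhere. Since $F$ is strictly decreasing for $\psi\neq0$, the flux is positive definite on $W_+$. In particular $\dim W_+\le\lceil p/2\rceil$.

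Now choose a maximal positive subspace of jets at a point $x_1>0$, independently of $\lambda$. The corresponding solutions have $F\ge0$ for $x\le x_1$. In a fixed basis diagonalising $\Omega(0)$ to $\pm1$, their jets at $0$ form the graph of a contraction which is holomorphic in $\lambda$. By Montel's theorem these contractions converge along a sequence $x_1\to\infty$. The limit is a holomorphic family of subspaces of $W_+$ of dimension $\lceil p/2\rceil$, so it equals $W_+$. The same argument applies to $W_-$, which has dimension $\lfloor p/2\rfloor$. The signs of the flux give $W_+\cap W_-=0$.
\end{proof}

Fix $x$, and let $\cI(\lambda)$ be the involution of the space of jets which equals $\pm1$ on $W_\pm$. The Weyl matrix $\cM=\frac i2\Omega\cI$ is holomorphic in the upper half plane. For $v=v_++v_-$ it satisfies
\begin{equation}\label{herglotz}
\im\,v^*\cM v=\tfrac12\big([v_+,v_+]-[v_-,v_-]\big)\ge0 .
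\end{equation}
So $\cM$ is a Herglotz function. We use three standard consequences. It is $O(|\lambda|)$ on non-real rays. The boundary values of $\im\cM$ are locally integrable on $\R$. Finally, $-iy\cM(iy)$ has a positive semi-definite limit as $y\downarrow0$.

\subsection{A Bound on Non-singular Solutions}

We first treat the equation which appears after rescaling.

\begin{lemma}\label{lem:liouville}
Let $Q$ be formally self-adjoint on $\R$, with all $u_j^{(l)}$ bounded, and suppose that it commutes with $(Q^{n/p})_+$. If the eigenvalues of $(Q^{n/p})_+$ on $\ker(Q-\lambda)$ are the numbers $k_a^n$ for every $\lambda$, then $Q=D^p$.
\end{lemma}

\begin{proof}
Fix $x$, and let $\cB(\lambda)$ be the matrix of $(Q^{n/p})_+$ on jets. For $\lambda\ne0$ its eigenvalues are distinct. The projection onto the eigenline for $k^n$ is
\[
\Pi(k)=\frac1p\sum_{j=0}^{p-1}k^{-nj}\cB(k^p)^j ,
\]
which is a Laurent polynomial in $k$. Let $\hat v(k)$ be the jet of a formal eigenfunction \eqref{formal}, divided by its first entry. Then $\hat v_0=1$ and $\hat v_1=k+O(1/k)$. This vector spans the range of $\Pi(k)$ over formal series in $1/k$. As in Lemma \ref{lem:flux}, $[\hat v(k_a),\hat v(\bar k_b)]=0$ for $a\ne b$. Therefore
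\begin{equation}\label{proj}
\Pi(k)v=\frac{[v,\hat v(\bar k)]}{[\hat v(k),\hat v(\bar k)]}\,\hat v(k),\qquad
[\hat v(k),\hat v(\bar k)]=pk^{p-1}\big(1+O(1/k)\big).
\end{equation}
The orthogonality is an identity between Laurent polynomials, so it also holds at finite $k$. In particular, for $k>0$ the range of $\Pi(k)$ is orthogonal to the other eigenlines.

The spaces $W_\pm$ of Lemma \ref{lem:weyl} are invariant under $\cB$. They are therefore sums of eigenlines, and they extend continuously to $\lambda>0$, where the flux is semi-definite on each. By \eqref{herglotz},
\[
\im\,v^*\cM(k^p+i0)v\ge\tfrac12\big|[\Pi(k)v,v]\big|\qquad(k>0).
\]
So the Laurent polynomial $k^{p-1}[\Pi(k)v,v]$ is integrable near $k=0$, and is a polynomial. Since $v$ is arbitrary, $k^{p-1}\Pi(k)$ is a polynomial.

Let $e$ be the last basis vector, for which $[e,\hat v]=1$. By \eqref{proj}, the polynomial vector $pk^{p-1}\Pi(k)e$ equals $(1+O(1/k))\hat v(k)$. Its first entry shows that the scalar factor is $1$. Its second entry then shows that $\hat v_1=k$. This holds at every $x$, so $D\hat\psi=k\hat\psi$ and $Q=D^p$.
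\end{proof}

\begin{proposition}\label{prop:bound}
A non-singular solution satisfies $u_j^{(l)}=O\big(|x|^{(j+l)/(n-1)}\big)$ as $x\to\pm\infty$, for $j+l<n+p$.
\end{proposition}

\begin{proof}
Let $M(x)=\max_{j+l<n+p}|u_j^{(l)}(x)|^{1/(j+l)}$. If the claim fails, there are points $z_\nu$ with $|z_\nu|\to\infty$ and $M(z_\nu)^{n-1}/|z_\nu|\to\infty$. Put $\chi_\nu(x)=\min(1,|z_\nu|+1-|x|)$. Let $x_\nu$ maximise $\chi_\nu M$, and put $\mu_\nu=M(x_\nu)$. Then
\[
\chi_\nu(x_\nu)\mu_\nu\to\infty,\qquad |x_\nu|\,\mu_\nu^{1-n}\to0 .
\]
Moreover $M\le\mu_\nu$ for $|x|\le|x_\nu|$, and $M\le2\mu_\nu$ for $|x-x_\nu|\le\chi_\nu(x_\nu)/2$.

Consider the functions $\mu_\nu^{-j}u_j(x_\nu+y/\mu_\nu)$. In the equation which they satisfy, $t_j$ is multiplied by $\mu_\nu^{j-n}$, the explicit $x$ by $\mu_\nu^{1-n}$, and the remaining terms by $\mu_\nu^{-n}$. By the normal form of Appendix \ref{app}, a subsequence converges with all derivatives on compact sets. The limit is a self-adjoint operator $Q_\infty$ which commutes with $(Q_\infty^{n/p})_+$, and its coefficients are bounded with all their derivatives. It is not $D^p$, because its function $M$ equals $1$ at $y=0$.

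It remains to compute the eigenvalues required in Lemma \ref{lem:liouville}. By \eqref{ZC},
\[
\partial_x\tr\cA^s=sp\lambda\,(\cA^{s-1})_{0,p-1}\qquad(s\ge1).
\]
If $x$ is given weight $n-1$, then $\cA_{jl}$ has weight at most $n+j-l$. So for $|x|\le|x_\nu|$ and $|\lambda|\le\mu_\nu^p$ the right side is $O(\mu_\nu^{sn+1-n})$. Integrating, we find for $|\lambda|\le1$ that
\[
\mu_\nu^{-sn}\Big(\tr\cA^s(x_\nu,\mu_\nu^p\lambda)-\tr\cA^s(0,\mu_\nu^p\lambda)\Big)=O\big(|x_\nu|\mu_\nu^{1-n}\big)\to0 .
\]
The first term tends to $(nt_n)^s\tr\cB^s(\lambda)$, computed for $Q_\infty$. The second tends to the same expression computed for $D^p$, since the coefficients at $x=0$ are fixed. These traces are polynomials in $\lambda$, so the eigenvalues of $\cB$ are the $k_a^n$. Lemma \ref{lem:liouville} gives $Q_\infty=D^p$, a contradiction.
\end{proof}

\subsection{Necessity of the Conditions}

Let $Q$ be non-singular. By Proposition \ref{prop:bound}, Lemma \ref{lem:weyl} applies and $\cA$ grows polynomially in $x$. Let $\psi(\lambda)$ be a local holomorphic section of $W_+$. By Cauchy's formula the jet of $\partial_\lambda\psi$ decays rapidly at $+\infty$. Hence so does the jet of the eigenfunction $p\lambda\partial_\lambda\psi-iH\psi$, which therefore lies in $W_+$. The same holds for $W_-$. Thus \emph{both spaces are spanned by solutions of \eqref{Lax}}, and $\Sigma_j=\Psi_j^{-1}\cI\Psi_j$ is a constant matrix.

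The sector \eqref{sector} lies in the upper half plane. As $\cM$ is Herglotz, $e^{i\Theta}\Sigma_je^{-i\Theta}$ grows at most polynomially on each of its rays. The opening of the sector exceeds $2\delta$, so for any $a\ne b$ it contains a ray with $\gamma_a>\gamma_b$. Hence $\Sigma_j$ is diagonal.

For large $\lambda$ on such a ray, the flux of column $a$ of $\Psi_j$ has the sign of
\[
\sum_{l=0}^{p-1}k_a^l\,\bar k_a^{\,p-1-l}=\frac{\im\lambda}{\im k_a}.
\]
So $\Sigma_j=\Sigma$ for every $j$, which proves (P1). The columns of $\Psi_j$ indexed by $I_\pm$ span $W_\pm$, and letting $\lambda$ approach the real axis gives (P2). Finally, the expression in (P3) is $-2iy\cM(iy)$. This proves the necessity part of Theorem \ref{thm:main}.

\section{From Positive Stokes Data to Non-singular Solutions}\label{sec:suf}

We now fix Stokes data satisfying (P1)--(P3), and construct a solution on $\R$ with these data. By Lemma \ref{lem:direct} this will complete the proof of Theorem \ref{thm:main}.

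\subsection{The Riemann-Hilbert Problem}

Write $G_\varphi=U_\varphi^*J_\varphi U_\varphi$ with $U_\varphi\in\cU_\varphi$. Choose $\rho>0$ so small that $\Psi_\w$ has the properties of Definition \ref{def:data} on $|\lambda|\le2\rho$. In the upper half plane put $Y=\Psi_\w$ for $|\lambda|<\rho$. For $|\lambda|>\rho$ put
\[
Y=\begin{cases}
EU_0,&0<\arg\lambda<\epsilon,\\
E(S_1\cdots S_j)^{-1},&\epsilon<\arg\lambda<\pi-\epsilon,\\
EU_\pi S^{-1},&\pi-\epsilon<\arg\lambda<\pi,
\end{cases}
\]
where $j$ counts the directions among $d_1,\dots,d_h$ which are less than $\arg\lambda$. Let $\omega=\Omega_\w$ inside the circle $|\lambda|=\rho$ and $\omega=\eta$ outside. Extend $Y$ to the lower half plane by
\begin{equation}\label{Ysym}
Y(\bar\lambda)^*\omega(\lambda)Y(\lambda)=1 .
\end{equation}
On the real axis we then have $Y(\lambda+i0)=Y(\lambda-i0)G$, where $G=G_0$ for $\lambda>0$ and $G=S^{-*}G_\pi S^{-1}$ for $\lambda<0$. By (P1) and (P2), $\Sigma G+G\Sigma\ge0$ on both half-lines.

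Our contour consists of the circle together with the rays outside it in the directions $\pm\epsilon$, $\pm d_1,\dots,\pm d_h$ and $\pm(\pi-\epsilon)$. We seek a bounded matrix $X$, holomorphic off the contour and tending to $1$ at infinity, such that $XY$ has no jump across the contour.

The jump matrices of $X$ are piecewise analytic and consistent at the nodes. Along the rays they have determinant one and tend to $1$ exponentially. On the circle their determinant $g$ satisfies $g(\lambda)\overline{g(\bar\lambda)}=\pm(\det\Omega_\w)^{\pm1}$ by \eqref{Ysym}. The two factors on the left have equal winding numbers, so $g$ has winding number zero.

A problem with these properties is Fredholm of index zero \cite{Zhou,FIKN}. It therefore has a unique solution, provided that the only row vector with the same jumps which is $O(1/\lambda)$ at infinity is zero. The solution is then invertible and analytic in $x$. Solutions of both the full and the homogeneous problem have asymptotic expansions in powers of $1/\lambda$, and that of $X$ may be differentiated termwise.

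\subsection{The Vanishing Lemma}

\begin{lemma}\label{lem:vanish}
For every real $x$, a row vector solution $\xi=O(1/\lambda)$ is zero.
\end{lemma}

\begin{proof}
The row $f=\xi Y$ is holomorphic off the real axis. For $\im\lambda>0$ let
\[
F(\lambda)=\tfrac i2f(\lambda)\Sigma f(\bar\lambda)^*=\tfrac i2\,\xi(\lambda)\,Y\Sigma Y^{-1}\omega^{-1}\,\xi(\bar\lambda)^* .
\]
On the real axis, with $f_-=f(\lambda-i0)$, we have
\begin{equation}\label{ImF}
\im F=\tfrac14f_-(\Sigma G+G\Sigma)f_-^*\ge0 .
\end{equation}

We claim that $\cF^{-1}Y\Sigma Y^{-1}\cF$ is bounded at infinity. For $\epsilon<\arg\lambda<\pi-\epsilon$ it equals $\Sigma$, by (P1). In the two remaining sectors it equals $e^{i\Theta}U_\varphi\Sigma U_\varphi^{-1}e^{-i\Theta}$. The matrix $U_\varphi$ is block triangular for the ordering by $\gamma_a(\varphi)$, and $\Sigma$ is scalar on every tied pair except the neutral one. So an off-diagonal entry $(a,b)$ of $U_\varphi\Sigma U_\varphi^{-1}$ vanishes unless $\gamma_a(\varphi)<\gamma_b(\varphi)$, or $\varphi=0$ and $(a,b)=(0,-p/2)$. In the first case the exponential factor decays throughout the closed sector. In the second it is $e^{i\theta(k_0)-i\theta(-k_0)}$. This is bounded, because the real polynomial $\theta(k)-\theta(-k)=2t_nk^n+\cdots$ has non-negative imaginary part for large $k$ with $0\le\arg k\le\pi/(2n)$. The claim follows. Since $\cF$ and $\cF^{-1}$ are $O(|\lambda|^{(p-1)/(2p)})$, we obtain $F=O(|\lambda|^{-1-1/p})$.

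Near $0$ the function $F$ is a finite sum of terms $\lambda^\alpha(\log\lambda)^l$ times holomorphic functions. By (P3), $-iyF(iy)$ tends to some $c\ge0$. For a function of this form it follows that $F=-c/\lambda+O(|\lambda|^{\kappa-1})$ with $\kappa>0$, uniformly in the upper half plane. Cauchy's theorem now gives $\int_\R\im F+\pi c=0$. By \eqref{ImF}, $f_-(\Sigma G_0+G_0\Sigma)=0$ for $\lambda>0$. This constant matrix is not zero, since $(G_0)_{00}=1$. Hence the components of $f$ in the upper half plane are linearly dependent over $\C$.

Let $\hat\xi$ be the expansion of $\xi$ at infinity. On a ray just beyond $\arg\lambda=\epsilon$ the $\gamma_a$ are distinct, and
\[
f_a\sim w(k_a)e^{i\theta(k_a)},\qquad w(k)=p^{-1/2}\sum_{j<p}\hat\xi_j(k^p)\,k^{j-(p-1)/2}.
\]
If $\hat\xi\ne0$ then $w\ne0$, and the $f_a$ are independent because they grow at different exponential rates. So $\hat\xi=0$.

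Finally, keep only the jumps on the parts of the rays with $|\lambda|>R$. For large $R$ they are uniformly close to $1$, so this truncated problem has a solution $X_\infty$ tending to $1$. Then $\xi X_\infty^{-1}$ is holomorphic near infinity and decays faster than any power. It is therefore zero, and $f=0$ by analytic continuation.
\end{proof}

\subsection{Recovering the String Equation}

The matrix $\Phi=XY$ now exists for every real $x$. The matrices $(D\Phi)\Phi^{-1}$ and $\lambda(\partial_\lambda\Phi)\Phi^{-1}$ have no jumps, are holomorphic at $0$ and grow polynomially. They are thus polynomials in $\lambda$. We can therefore argue as in the Grassmannian approach to string equations \cite{Schwarz}.

Let $\mathcal W$ be the span of the rows $\lambda^s\Phi_j$, for $s\ge0$ and $0\le j<p$, over smooth functions of $x$. It is preserved by $D$, $\lambda$ and $\lambda\partial_\lambda$. Relative to the prefactor in \eqref{formal}, the expansion of $\lambda^s\Phi_j$ begins with $k^{ps+j}$. So an element of $\mathcal W$ whose expansion is $O(1/k)$ vanishes. For $\psi=\Phi_0$ the expansion of $D^l\psi$ begins with $k^l$, so the $D^l\psi$ also form a basis of $\mathcal W$.

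In particular $\lambda\psi=Q\psi$ for an operator $Q=D^p+u_2D^{p-2}+\cdots$ with smooth coefficients on $\R$. The element $p\lambda\partial_\lambda\psi-iH\psi$ of $\mathcal W$ has expansion $O(1/k)$, so it is zero. Hence $i[Q,H]-pQ$ annihilates $\psi$, and \eqref{SE} holds. The matrix of jets of $\psi$ is $\Psi=L(x)\Phi$, with $L$ lower unitriangular.

Next we check self-adjointness. By \eqref{Ysym}, $\eta X(\bar\lambda)^{-*}\omega(\lambda)$ solves the same problem as $X$, so the two are equal. Put $\Omega=L^{-*}\eta L^{-1}$. The equality gives $\Psi^*\Omega\Psi=G$ on the upper side of the real axis. Differentiating in $x$ gives $\Omega'+i\Omega\cC-i\cC^*\Omega=0$ for real $\lambda\neq0$, and hence also for $\lambda=0$. For any function $f$ we have $D\mathbf f=\cC(x,0)\mathbf f+(Qf)e$, where $e$ is the last basis vector. Also $\Omega e$ is the first basis vector. Together these yield \eqref{Lagrange}, so $Q$ is formally self-adjoint with flux matrix $\Omega$.

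It remains to identify the data. At a point of the sector \eqref{sector}, the matrix $\Psi S_1\cdots S_j$ differs from $LXE$ by a product of factors which lie in $\cU(\arg\lambda)$. It therefore has the expansion $\hat\Psi$ throughout that sector, and equals $\Psi_j$. So $Q$ has the prescribed $S_j$, $G_0$ and $G_\pi$. Near $0$ we have $\Psi=LX\Psi_\w$, so it also has the prescribed germ. This completes the proof of Theorem \ref{thm:main}.

\section{Non-singular Solutions of Particular Models}\label{sec:app}

\subsection{The One-Matrix Model with a Hard Wall}

Let $p=2$ and $Q=-\partial_x^2+u$. On $\ker Q$ the operator $iH$ acts as $\cR\partial_x-\frac12\cR'$, where $\cR=x+\sum_j(2j+1)t_{2j+1}R_j[u]$ and $R_1=u/2,\ R_2,\dots$ are the Gelfand--Dickey polynomials. The exponents at the wall are therefore $\pm\Gamma/2$, where
\begin{equation}\label{0A}
u\cR^2-\tfrac12\cR\cR''+\tfrac14(\cR')^2=\Gamma^2 .
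\end{equation}
This first integral of \eqref{SE} is the type 0A string equation. The solutions without a wall are those with $\cR=0$.

\begin{theorem}\label{thm:two}
For $p=2$, the real non-singular solutions of \eqref{SE} are in bijection with the triples $(r,\sigma,\Gamma^2)\in\C\times\R\times\R$ such that $|r|\le1$, $\sigma\ge0$,
\begin{equation}\label{trace}
2\cos\pi\Gamma=\begin{cases}2\re r+\sigma(1-|r|^2),&q\equiv1\pmod4,\\ 2\re r+\sigma,&q\equiv3\pmod 4,\end{cases}
\end{equation}
and either $\Gamma^2<1$, or $\Gamma\ge1$ and $r=e^{-i\pi\Gamma}$.
\end{theorem}

\begin{proof}
Condition (P1) says that every $S_j$ is $1$. Order the indices as $0,-1$. By Lemma \ref{lem:gram}, $G_0$ is the matrix \eqref{rblock}, and
\begin{equation}\label{Gpi2}
G_\pi=\begin{pmatrix}\sigma&1\\1&0\end{pmatrix}\quad(q\equiv1),\qquad
G_\pi=\begin{pmatrix}0&1\\1&-\sigma\end{pmatrix}\quad(q\equiv3).
\end{equation}
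Condition (P2) reads $|r|\le1$ and $\sigma\ge0$. We have $\det T=1$, and \eqref{trace} is the identity $2\cos\pi\Gamma=\tr T$. So the case $\Gamma^2<1$ is Corollary \ref{cor:strip}.

Let $\Gamma\ge1$. By Frobenius' method, the solutions of order $\lambda^{\Gamma/2}$ at $0$ correspond to an eigenline $\ell$ of $T$ with eigenvalue $e^{i\pi\Gamma}$, and the germ is determined by $T$, $\Gamma$ and $\ell$. The flux of these solutions is constant and tends to zero, so $\ell$ is null for $G_0$. The matrix $\Psi_\w\Sigma\Psi_\w^{-1}$ grows at most logarithmically if $\Sigma\ell=\ell$, and like $\lambda^{-\Gamma}$ otherwise. For $\Gamma>1$, condition (P3) therefore forces $\ell$ to be the second coordinate axis. The eigenvalue equation then gives $r=e^{-i\pi\Gamma}$. For $\Gamma=1$, equation \eqref{trace} forces $r=-1$, and also $\sigma=0$ if $q\equiv3$. Then $T\ne-1$, and its only eigenline is again the second axis.

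Conversely, suppose that $\Gamma\ge1$, that $r=e^{-i\pi\Gamma}$ and that \eqref{trace} holds. Then $T$ is lower triangular with diagonal $(e^{-i\pi\Gamma},e^{i\pi\Gamma})$. It is the monodromy of
\[
\Psi_\w=\begin{pmatrix}\lambda^{-\Gamma/2}&0\\ \beta\,\lambda^{\Gamma/2}&\lambda^{\Gamma/2}\end{pmatrix},
\]
where $\beta$ is a suitable constant if $\Gamma\notin\mathbb Z$, and a suitable multiple of $\log\lambda$ otherwise. Since $|r|=1$, the matrix $\Omega_\w$ is bounded, and its determinant is $-1$. So $\Psi_\w$ is a wall germ, and (P3) holds with limit zero.
\end{proof}

For example, let $q\equiv3\pmod4$, which includes pure gravity. Then for each $\Gamma\ge1$ equation \eqref{0A} has exactly one real non-singular solution, with no boundary condition imposed.

\subsection{Uniqueness Without a Wall}

\begin{theorem}\label{thm:unique}
Let $2\le p<q$ be coprime, fix real couplings, and consider the non-singular self-adjoint solutions without a wall.
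\begin{itemize}
\item[\rm(i)] For $(2,4k+1)$ and for $(3,5)$ there is exactly one. For $(2,4k+3)$ there is none.
\item[\rm(ii)] For $(3,4)$ they are in bijection with $\C\times[0,\infty)$.
\item[\rm(iii)] For every other pair there is either none or a continuum. There is a continuum whenever $p$ is odd or $\lfloor q/p\rfloor$ is even.
\end{itemize}
\end{theorem}

\begin{proof}
We have to solve \eqref{nowall} subject to (P1) and (P2). For $p=2$, comparing \eqref{rblock} with \eqref{Gpi2} gives $q\equiv1\pmod 4$ and $r=\sigma=1$. In general we decompose according to $I_+$ and $I_-$, writing
\[
S=\begin{pmatrix}S_+&0\\0&S_-\end{pmatrix},\qquad
G_\varphi=\begin{pmatrix}K_\varphi&B_\varphi^*\\ B_\varphi&-K'_\varphi\end{pmatrix},\qquad K_\varphi,K_\varphi'\ge0 .
\]
Equation \eqref{nowall} becomes
\begin{equation}\label{blocks}
S_+^*K_0S_+=K_\pi,\qquad S_-^*K_0'S_-=K'_\pi,\qquad S_-^*B_0S_+=B_\pi .
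\end{equation}
Lemma \ref{lem:gram} and positivity describe the blocks as follows.
\begin{itemize}
\item The rows and columns of $K_\varphi$ and $K'_\varphi$ at decaying indices vanish. The diagonal entry at a neutral index is $1$ in $K_\varphi$ and $1-|r|^2$ in $K'_0$. There are no other constraints on these blocks.
\item An entry of $B_\varphi$ is free if $\gamma_a+\gamma_b>0$ and zero if $\gamma_a+\gamma_b<0$.
\item The remaining entries of $B_\varphi$ are a $1$ in position $(\bar a,a)$ for each untied non-neutral $a\in I_+$, the entry $\bar r$ for the neutral pair, and a block $\left(\begin{smallmatrix}1&v\\v'&1+vv'\end{smallmatrix}\right)$ with free $v,v'$ for each tied pair in $I_+$.
\end{itemize}
The last form holds because $\gamma_{\bar a}'(\varphi)=\gamma_a'(\varphi)$, so that conjugation preserves the order in $\cU_\varphi$ of a tied pair. For even $p$ we obtain $|\det B_0|=|r|$ and $|\det B_\pi|=1$, so \eqref{blocks} forces $|r|=1$.

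\medskip\noindent\emph{The cases $(3,4)$ and $(3,5)$.} Order $I_+$ as $0,1$. In both cases $K_\pi=\diag(0,1)$ and $B_\pi=(1,\beta')$, where $\beta'\in\C$ and $K'_\pi\ge0$ are free. For $(3,4)$ we have
\[
K_0=\diag(1,0),\quad B_0=(\beta,1),\quad K_0'=\sigma\ge0,\quad
S_+=\begin{pmatrix}1&s_1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\s_2&1\end{pmatrix}.
\]
Then \eqref{blocks} is equivalent to $s_1=-1$, $s_2=1$, $\beta'=1-\beta$ and $K'_\pi=\sigma$. The pair $(\beta,\sigma)$ is free, which proves (ii). For $(3,5)$ we have
\[
K_0=\begin{pmatrix}1&\beta\\ \bar\beta&c\end{pmatrix},\quad B_0=(0,1),\quad K_0'=0,\quad
S_+=\begin{pmatrix}1&0\\s&1\end{pmatrix}.
\]
Now \eqref{blocks} has the single solution $s=\beta'=c=1$, $\beta=-1$, $K'_\pi=0$. It satisfies $K_0\ge0$, which completes (i).

\medskip\noindent\emph{One solution gives a continuum.} Let $(p,q)$ be any other pair, and take a solution of \eqref{blocks}. If $K_0'\ne0$, we may multiply $K'_0$ and $K'_\pi$ by any positive number. If $K_0$ has rank at least two, the Hermitian matrices which vanish on $\ker K_0$ form a real space of dimension at least four. The neutral entries of $K_0$ and $K_\pi$ impose at most two linear conditions on a perturbation from this space, so we again obtain a continuum.

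We may thus assume that $K'_\varphi=0$ and $K_\varphi=\ell_\varphi^*\ell_\varphi$, with rows $\ell_\varphi$ satisfying $\ell_0S_+=\ell_\pi$. Freeze $r$ and the neutral entries of $\ell_0$ and $\ell_\pi$. As complex unknowns take the multipliers in $S_+$, the conjugates of those in $S_-$, the growing entries of $\ell_0$ and $\ell_\pi$, and the free parameters in $B_0$ and $B_\pi$. The equations
\[
\ell_0S_+=\ell_\pi,\qquad S_-^*B_0S_+=B_\pi
\]
are polynomial in these unknowns, and distinct solutions give distinct data. They have a solution, so it suffices to show that there are more unknowns than conditions. Every unordered pair of indices has at least $\lfloor q/p\rfloor\ge1$ singular directions in $(\delta,\pi-\delta)$.

Let $p=2m+1$. There are at least $\lfloor q/p\rfloor m^2$ multipliers. Up to permutations, each square matrix $\mathbf B_\varphi=\binom{\ell_\varphi}{B_\varphi}$ is triangular with fixed diagonal and $m(m+1)/2$ free entries. The equations say that $\mathbf B_\pi^{-1}(1\oplus S_-^*)\mathbf B_0S_+$ is the identity. This matrix has constant determinant, so it defines a polynomial map to $SL_{m+1}$. Its fibre over the identity has dimension at least
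\[
\lfloor q/p\rfloor m^2+m(m+1)-\big((m+1)^2-1\big)=\lfloor q/p\rfloor m^2-m .
\]
This is positive unless $p=3$ and $q<6$.

Let $p=2m\ge4$. There are at least $m(m-1)$ multipliers. Counting $\varphi=0$ and $\varphi=\pi$ together, $I_+$ contains $m-1$ tied pairs. So $B_0$ and $B_\pi$ contain $m(m-1)+(m-1)=m^2-1$ parameters. Their determinants are fixed, so the second equation imposes at most $m^2-1$ conditions. The first imposes at most $m$. There is no neutral index at $\pi$ and $\ell_\pi\ne0$, so $\ell_\pi$ contains at least one unknown. The dimension is therefore at least $m(m-1)+1-m=(m-1)^2>0$.

\medskip\noindent\emph{Existence.} Take $S_-=1$ and $K_\varphi'=0$, and put $\mathbf B_\varphi=B_\varphi$ for even $p$. Let $\cU_\varphi^+$ be the restriction of $\cU_\varphi$ to $I_+$. We may choose $\mathbf B_\varphi=w_\varphi V_\varphi$ with any $V_\varphi\in\cU^+_\varphi$, where $w_\varphi$ is the following monomial matrix. A non-neutral row $b\in I_-$ has a $1$ in column $\bar b$, which is $-b$ for $\varphi=0$ and $-1-b$ for $\varphi=\pi$. The remaining row, if there is one, has a phase in the neutral column. Thus $c=w_0^{-1}w_\pi$ is a monomial matrix whose permutation is a single cycle, and we choose the phases so that $\det c=1$. We need to solve $V_0S_+V_\pi^{-1}=c$.

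A unitriangular group is the product of its elementary one-parameter subgroups, taken in any order. Hence $V_0S_+V_\pi^{-1}$ ranges over all ordered products of Stokes factors on $I_+$ with directions in $(-\delta,\pi+\delta)$. Since $q>p$, this interval contains $(-\delta,5\delta]$. The products therefore include $\cN\cN^T\cN$, where $\cN=\cU_0^+$. By Gaussian elimination, $c\tau\in\cN\cN^T\cN$ for some diagonal $\tau$. The monomial matrices $c$ and $c\tau$ have the same single cycle and the same determinant, so they are conjugate by a diagonal matrix. Such conjugations preserve $\cN$, and hence $c\in\cN\cN^T\cN$.

For odd $p$ this solves \eqref{blocks}. For $p=2m$ we still need $\ell_\varphi$, and we take it to be row $-m$ of $B_\varphi$. This is admissible at $\varphi=0$. It is admissible at $\varphi=\pi$ if the index $m-1$ is growing there. Since $\gamma_{m-1}(\pi)=\sin(\pi q/p)$, this is so when $\lfloor q/p\rfloor$ is even.
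\end{proof}

\subsection{Inserting a Wall}

Let $Q$ be a non-singular solution. By Lemma \ref{lem:weyl}, and the same argument for $\im\lambda<0$, it has no square integrable eigenfunction with non-real eigenvalue. It is therefore essentially self-adjoint on $C_c^\infty(\R)$. The matrix $\Omega^{-1}\cM\Omega^{-1}$ is the characteristic matrix of its Green function. By the Titchmarsh--Kodaira theorem \cite{Weidmann}, the spectrum of $Q$ is the support of the Herglotz measure of $\cM$. Away from $0$ this measure has density $\pi^{-1}\im\cM$, where
\begin{equation}\label{density}
\im\cM=\tfrac14\Psi^{-*}(\Sigma G_\varphi+G_\varphi\Sigma)\Psi^{-1}.
\end{equation}
Here $(\Psi,\varphi)$ is $(\Psi_0,0)$ for $\lambda>0$ and $(\Psi_h,\pi)$ for $\lambda<0$. In our orientation the region behind the wall is $\lambda<0$.

\begin{theorem}\label{thm:wall}
Let $p$ be even, and let $Q$ be a non-singular self-adjoint solution without a wall. Keep its $S_j$ and $G_0$, and multiply the two diagonal blocks of $G_\pi$ by a real number $\sigma$. The resulting matrices belong to a non-singular solution of \eqref{SE} if and only if $\sigma\ge0$. In that case there is exactly one such solution $Q_\sigma$ with all exponents at the wall equal to zero, and $Q_1=Q$. The spectrum of $Q_\sigma$ is $\R$ for $\sigma>0$ and $[0,\infty)$ for $\sigma=0$.
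\end{theorem}

\begin{proof}
There is no neutral index at $\pi$, so $K_\pi$ and $K'_\pi$ are supported on growing indices. By Lemma \ref{lem:gram}, the modified matrix lies in $\cG_\pi$ for every real $\sigma$. All elements of $\cG_\pi$ have the same determinant. The monodromy therefore has the form $T=1+(\sigma-1)Z$ with $\det T=1$ for all $\sigma$. So $Z$ is nilpotent and $T$ is unipotent.

Since $K_\pi=S_+^*K_0S_+\ne0$, condition (P2) holds exactly when $\sigma\ge0$. The claims about existence and uniqueness now follow from Theorem \ref{thm:main} and Corollary \ref{cor:strip}. The density \eqref{density} is non-zero for all $\lambda>0$, and it vanishes for $\lambda<0$ exactly when $\sigma=0$.
\end{proof}

\subsection{Comments on Instantons}

The following remarks interpret the theorems and are not used in any proof. For the $(2,4k+1)$ models, the Riemann-Hilbert problems with $\sigma=1$ and $\sigma=0$ are, up to normalisation, the two which appear in \cite{CIK}. The first defines the higher order analogue of the Airy kernel and the second its gap probability. For general $\sigma$ the spectral weight behind the wall is multiplied by $\sigma$. In the language of \cite{AZ}, $1-\sigma$ thus plays the role of the constant in front of the instanton which tunnels to the wall, and which is identified there with an FZZT brane.

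Theorem \ref{thm:wall} gives a counterpart, in terms of Stokes data, of the suggestion that type 0A theory is the bosonic theory together with such instantons. The two lie on one family in which a single entry changes. It also shows how the constant can be recognised without the matrix integral. The value belonging to the hard wall is the largest value of $1-\sigma$ for which the solution is non-singular.

\section{Conclusion}\label{sec:concl}

We have classified the non-singular self-adjoint solutions of the $(p,q)$ string equations for coprime $p$ and $q$, with and without a hard wall. Absence of singularities by itself implies a power bound in $x$. This bound ties the decaying eigenfunctions of $Q$ to the isomonodromic system, and reduces the problem to linear algebra.

The outcome depends strongly on $p$. For $p=2$ both Weyl subspaces are lines, so at most three real parameters survive however large $q$ is. For $p\ge3$ the Stokes multipliers inside a Weyl subspace are not constrained by positivity. This is the main reason why, among the Douglas equations with $3\le p<q$, only $(3,5)$ has exactly one non-singular self-adjoint solution.

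Two questions remain outside our analysis. One is to compute the large $x$ behaviour of each solution in the classification, and so to determine which of them reproduce a given genus expansion. The other is to treat $p$ and $q$ with a common factor, where both the normal form and the proof of Lemma \ref{lem:liouville} break down.

\appendix

\section{Normal Form of the String Equ\-a\-tion}\label{app}

Written out, \eqref{SE} reads
\[
\sum_{j=2}^n jt_j\,i[Q,(Q^{j/p})_+]=\sum_{l=2}^p(lu_l+xu_l')D^{p-l}.
\]
The coefficient of $D^{p-l}$ in $[Q,(Q^{j/p})_+]$ is a differential polynomial of weight $j+l$. Differentiate the $l$-th equation $p-l$ times. The only terms which contain derivatives of weight $n+p$ are then the linear ones with $j=n$. They have the form $nt_n\sum_sC_{ls}u_s^{(n+p-s)}$, with a constant matrix $C$ of size $p-1$.

To see that $C$ is invertible, linearise at $D^p$ with the perturbation $e^{ix}\alpha(D)$, where $\alpha$ is a polynomial of degree at most $p-2$. The variation of $(Q^{n/p})_+$ is $e^{ix}\beta(D)$ for some polynomial $\beta$. If $C$ were singular, the variation of the commutator would vanish for some $\alpha\ne0$, giving
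\[
\big((k+1)^p-k^p\big)\beta(k)=\big((k+1)^n-k^n\big)\alpha(k).
\]
The two bracketed polynomials have no common root. At such a root $(k+1)/k$ would be both a $p$-th and an $n$-th root of unity, and hence equal to $1$. So the first bracket, which has degree $p-1$, divides $\alpha$. This is impossible.

We can therefore solve for the derivatives of weight $n+p$. The result is polynomial in $x$, the lower couplings and the derivatives of lower weight. Since $C$ does not depend on $x$ or on the couplings, the same normal form holds uniformly under the rescaling in Proposition \ref{prop:bound}.

\begin{thebibliography}{99}

\bibitem{NM} C.~Nadal and S.~N.~Majumdar, \emph{A simple derivation of the Tracy-Widom distribution of the maximal eigenvalue of a Gaussian unitary random matrix}, J. Stat. Mech. (2011) P04001.

\bibitem{AA} G.~Akemann and M.~R.~Atkin, \emph{Higher order analogues of Tracy-Widom distributions via the Lax method}, J. Phys. A {\bf46} (2013) 015202.

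\bibitem{CIK} T.~Claeys, A.~Its and I.~Krasovsky, \emph{Higher order analogues of the Tracy-Widom distribution and the Painlev\'e II hierarchy}, Comm. Pure Appl. Math. {\bf63} (2010) 362, arXiv:0901.2473.

\bibitem{AZ} M.~R.~Atkin and S.~Zohren, \emph{Instantons and extreme value statistics of random matrices}, arXiv:1307.3118.

\bibitem{Douglas} M.~R.~Douglas, \emph{Strings in less than one dimension and the generalized KdV hierarchies}, Phys. Lett. B {\bf238} (1990) 176.

\bibitem{DJM} S.~Dalley, C.~V.~Johnson and T.~R.~Morris, \emph{Non-perturbative two-dimensional quantum gravity, again}, arXiv:hep-th/9108016.

\bibitem{KMS} I.~R.~Klebanov, J.~Maldacena and N.~Seiberg, \emph{Unitary and complex matrix models as 1-d type 0 strings}, Commun. Math. Phys. {\bf252} (2004) 275.

\bibitem{JMS} C.~V.~Johnson, T.~R.~Morris and B.~Spence, \emph{Stable non-perturbative minimal models coupled to 2D quantum gravity}, Nucl. Phys. B {\bf384} (1992) 381.

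\bibitem{HM} S.~P.~Hastings and J.~B.~McLeod, \emph{A boundary value problem associated with the second Painlev\'e transcendent and the Korteweg-de Vries equation}, Arch. Rational Mech. Anal. {\bf73} (1980) 31.

\bibitem{FIKN} A.~S.~Fokas, A.~R.~Its, A.~A.~Kapaev and V.~Yu.~Novokshenov, \emph{Painlev\'e Transcendents: The Riemann-Hilbert Approach}, Amer. Math. Soc., 2006.

\bibitem{IKO} A.~R.~Its, A.~B.~J.~Kuijlaars and J.~\"Ostensson, \emph{Critical edge behavior in unitary random matrix ensembles and the thirty-fourth Painlev\'e transcendent}, Int. Math. Res. Not. (2008) rnn017.

\bibitem{BMP} E.~Br\'ezin, E.~Marinari and G.~Parisi, \emph{A non-perturbative ambiguity free solution of a string model}, Phys. Lett. B {\bf242} (1990) 35.

\bibitem{Moore} G.~Moore, \emph{Geometry of the string equations}, Commun. Math. Phys. {\bf133} (1990) 261.

\bibitem{Dub} B.~Dubrovin, \emph{On Hamiltonian perturbations of hyperbolic systems of conservation laws, II: universality of critical behaviour}, Commun. Math. Phys. {\bf267} (2006) 117.

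\bibitem{GKK} T.~Grava, A.~Kapaev and C.~Klein, \emph{On the tritronqu\'ee solutions of $P_I^2$}, Constr. Approx. {\bf41} (2015) 425, arXiv:1306.6161.

\bibitem{Kap} A.~A.~Kapaev, \emph{Weakly nonlinear solutions of equation $P_1^2$}, J. Math. Sci. {\bf73} (1995) 468.

\bibitem{CV} T.~Claeys and M.~Vanlessen, \emph{The existence of a real pole-free solution of the fourth order analogue of the Painlev\'e I equation}, Nonlinearity {\bf20} (2007) 1163, arXiv:math-ph/0604046.

\bibitem{Claeys} T.~Claeys, \emph{Pole-free solutions of the first Painlev\'e hierarchy and non-generic critical behavior for the KdV equation}, Physica D {\bf241} (2012) 2226, arXiv:1107.0214.

\bibitem{Hayford} N.~Hayford, \emph{The Ising model coupled to 2D gravity: higher-order Painlev\'e equations/the $(3,4)$ string equation}, preprint (2024).

\bibitem{Zhou} X.~Zhou, \emph{The Riemann-Hilbert problem and inverse scattering}, SIAM J. Math. Anal. {\bf20} (1989) 966.

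\bibitem{PQS} P.~Pol\'a\v cik, P.~Quittner and P.~Souplet, \emph{Singularity and decay estimates in superlinear problems via Liouville-type theorems, I}, Duke Math. J. {\bf139} (2007) 555.

\bibitem{Dickey} L.~A.~Dickey, \emph{Soliton Equations and Hamiltonian Systems}, 2nd ed., World Scientific, 2003.

\bibitem{BJL} W.~Balser, W.~B.~Jurkat and D.~A.~Lutz, \emph{Birkhoff invariants and Stokes' multipliers for meromorphic linear differential equations}, J. Math. Anal. Appl. {\bf71} (1979) 48.

\bibitem{Schwarz} A.~Schwarz, \emph{On solutions to the string equation}, Mod. Phys. Lett. A {\bf6} (1991) 2713.

\bibitem{Weidmann} J.~Weidmann, \emph{Spectral Theory of Ordinary Differential Operators}, Lecture Notes in Math. 1258, Springer, 1987.

\end{thebibliography}

\end{document}
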